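# Hardness Without Symmetry: An RP/NP-Hardness Dichotomy for Affine ML-SAT on Reflexive Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs and Meier showed that modal satisfiability with only XOR and constants is NP-hard on S5 frames with two modalities. We classify all classes of reflexive frames with a fixed number of modalities. The problem is in RP if every frame in the class meets an explicit condition called flatness, and otherwise it is NP-hard, even without constants. On products of S5 frames, with constants, it is NEXPTIME-complete in dimension two and undecidable from dimension three on.

## 1 Introduction

Modal logic adds operators for possibility and necessity to propositional logic and interprets them over frames. The cost of satisfiability depends on the frames admitted. It is PSPACE-complete for **K**, **T**, and **S4**, and NP-complete for **S5** with one modality [9]. A second modality makes **S5** PSPACE-complete too [6].

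Hemaspaandra, Schnoor, and Schnoor [7] asked how these bounds change when the Boolean connectives are restricted; see [2] for a survey of this line of work. For the *affine* fragment, whose connectives are $\oplus$ and the constants, they gave polynomial-time algorithms over **K** and **KD**. They conjectured the same bound for **T**, **S4**, and **S5**.

Krebs and Meier [8] proved NP-hardness for **S5** with two modalities, which refutes this part of the conjecture unless $\mathrm P=\mathrm{NP}$. They attributed the hardness to symmetry and asked about **T**, **S4**, and the reflexive symmetric frames.

We replace their single frame class by a criterion that covers every class $\mathbf F$ of reflexive frames. No definability or closure assumption on $\mathbf F$ is needed.

- If $\mathbf F$ contains a frame that is not *flat* (Definition 2), then affine satisfiability over $\mathbf F$ is NP-hard, even without constants (Theorem 4).
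- If all frames of $\mathbf F$ are flat, then the problem is in RP (Theorem 10).

Unless $\mathrm{NP}=\mathrm{RP}$, this determines exactly the reflexive classes to which the theorem of [8] extends. They include **T**, **S4**, and the reflexive symmetric frames, each with one modality, so hardness does not require symmetry. Reflexivity of the class does matter, as the algorithms for **K** and **KD** show.

Our tools also raise the lower bound for natural classes of **S5** frames. On product frames, affine satisfiability with constants is NEXPTIME-complete for two modalities and undecidable for three or more (Theorem 15). This matches the bounds known for the full language [10, 11].

Two ingredients come from [8]: the formula called $I$ below, and its use in a balanced tree. Our algorithm uses the isolation method of Valiant and Vazirani [13].

After the preliminaries, Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats products.

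## 2 Preliminaries

*Complexity.* All reductions are polynomial-time many-one reductions. A problem is in RP if some randomized polynomial-time algorithm rejects all no-instances and accepts each yes-instance with probability at least $1/2$.

Besides 3SAT, we use the NP-complete problem 1-in-3-SAT [12]. An instance is a set of triples over $\{1,\dots,n\}$. A solution is a vector $\alpha\in\{0,1\}^n$ with exactly one $1$ in each triple.

*Modal Logic.* Fix $k\ge1$. The *affine formulas* are given by
$$\varphi::=\top\mid\bot\mid p\mid\varphi\oplus\varphi\mid\Diamond_i\varphi\qquad(1\le i\le k),$$
where $p$ is a proposition. Negation and $\Box_i$ are definable with $\top$. A formula is *constant-free* if it contains neither $\top$ nor $\bot$.

**Definition 1.** A *frame* is a nonempty set $W$ of worlds with binary relations $R_1,\dots,R_k$. A *structure* adds a labeling, which assigns a subset of $W$ to each proposition. The Boolean connectives are evaluated world by world. The formula $\Diamond_i\varphi$ is true at $w$ iff $\varphi$ is true somewhere in $R_i(w)=\{v\mid wR_iv\}$.

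| Frame class | Every $R_i$ is |
|---|---|
| **T** | reflexive |
| **KTB** | reflexive and symmetric |
| **S4** | reflexive and transitive |
| **S5** | an equivalence relation |

For a fixed class $\mathbf F$ of frames, we study the following problem.

> **Problem:** $\mathbf F\text{-}{\oplus}\mathrm{MSAT}^k$
>
> **Input:** An affine formula $\varphi$.
>
> **Question:** Is $\varphi$ true at some world of some structure whose frame lies in $\mathbf F$?

From now on, all frames are reflexive. Within a structure, we identify a formula with its truth set and with its characteristic function $W\to\mathbb F_2$. We also apply the connectives directly to sets.

Write $\Diamond$ for $\Diamond_1\cdots\Diamond_k$ and $R$ for the corresponding composite relation. It is reflexive and contains every $R_i$. *Distance* means the length of a shortest directed $R$-path. Thus $\Diamond^tx$ consists of the worlds at distance at most $t$ to $x$. Let $R^*=\bigcup_tR^t$. Truth at $w$ depends only on the substructure on $R^*(w)$.

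## 3 Affine ML-SAT with a Non-Flat Frame Is NP-Hard

We first define the property that separates the two sides.

**Definition 2.** A world $w$ is a *sink* if $R_i(w)=\{w\}$ for all $i$. A reflexive frame is *flat* if, for all non-sinks $a,b$ with $aR^*b$ and all $i$, the sets $R_i(a)$ and $R_i(b)$ are equal or are both singletons.

**Example 3.** For $k=1$, all **S5** frames are flat, and so is the two-element chain. The three-element chain and the symmetric path on three worlds are not. For $k=2$, the **S5** frame with $R_1$-classes $\{a,b\},\{c\}$ and $R_2$-classes $\{a\},\{b,c\}$ is not flat.

The next theorem therefore applies to **T**, **KTB**, and **S4** for $k\geq1$, and to **S5** for $k\ge2$.

**Theorem 4.** *Let $\mathbf F$ be a class of reflexive frames that contains a non-flat frame. Then $\mathbf F\text{-}{\oplus}\mathrm{MSAT}^k$ is NP-hard, even for constant-free formulas.*

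*Proof of Theorem 4.* We use diamonds to test linear dependence. For a string $D$ of diamonds, put
$$
\begin{aligned}
\Delta_D(x,y)&=D(x\oplus y)\oplus Dy,\\
I_D(x,y)&=Dx\oplus Dy\oplus D(x\oplus y),\\
J_D(z;x,y)&=Dz\oplus D(z\oplus x)\oplus D(z\oplus y)\oplus D(z\oplus x\oplus y).
\end{aligned}
$$

**Lemma 5.** *Let $Q$ be the relation of $D$, and regard $x,y,z$ as vectors in $\mathbb F_2^{Q(w)}$. At $w$:*

1. *$\Delta_D(x,y)$ is true iff $x\ne0$ and $y\in\{0,x\}$;*
2. *$I_D(x,y)$ is true iff $x,y$ are linearly independent;*
3. *$J_D(z;x,y)$ is true iff $x,y$ are linearly independent and $z$ lies in their span.*

*If $x$ and $y$ are disjoint subsets of $W$, then $\Delta_D(x,y)=Dx\setminus Dy$.*

*Proof.* The formula $\Delta_D(x,y)$ is true iff exactly one of $y=x$ and $y=0$ holds. This gives (1).

The formula $J_D(z;x,y)$ is true iff $z=c_1x+c_2y$ has an odd number of solutions $(c_1,c_2)\in\mathbb F_2^2$. This number is $0$, $1$, $2$, or $4$, which gives (3). Setting $z=0$ gives (2). Finally, disjoint $x,y$ satisfy $D(x\oplus y)=Dx\cup Dy$. ∎ (Lem. 5)

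Next we express 1-in-3-SAT by dependence conditions. Given an instance $f$, take propositions $e,e',p_1,\dots,p_n,p_1',\dots,p_n'$. Let $(u_1,v_1),\dots,(u_m,v_m)$ list the pairs
$$(p_t,\,e),\qquad(p_t',\,e'),\qquad(p_t\oplus p_t',\ e\oplus e')$$
for $1\le t\le n$, together with the pairs
$$(p_{t_1}\oplus p_{t_2}\oplus p_{t_3}\oplus e,\ e'),\qquad(p_{t_1},\,p_{t_2}')$$
for each triple $(t_1,t_2,t_3)$ of $f$.

**Lemma 6.** *Interpret the propositions as vectors over $\mathbb F_2$.*

1. *If $\alpha$ solves $f$, and $p_t=\alpha_te$ and $p_t'=\alpha_te'$ for all $t$, then every pair $(u_j,v_j)$ is dependent.*
2. *If $f$ has no solution and $e,e'$ are independent, then some pair $(u_j,v_j)$ is independent.*

*Proof.* In (1), each pair contains $0$ or consists of two equal vectors.

For (2), suppose all pairs are dependent. The first two kinds give $p_t=\alpha_te$ and $p_t'=\alpha_t'e'$ for some bits $\alpha_t,\alpha_t'$. The third gives $\alpha_t=\alpha_t'$. The last two give $\alpha_{t_1}+\alpha_{t_2}+\alpha_{t_3}=1$ and $\alpha_{t_1}\alpha_{t_2}=0$. Hence $\alpha$ solves $f$, a contradiction. ∎ (Lem. 6)

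We must now combine the $m$ conditions without conjunction. Call $\mathbf F$ *bounded* if there is a $d\ge1$ such that $R^d=R^*$ in all its frames. We treat the unbounded and the bounded classes in separate statements.

**Proposition 7.** *Theorem 4 holds if $\mathbf F$ is not bounded.*

*Proof of Proposition 7.* We move the violations of different conditions into disjoint distance layers, where $\oplus$ acts as union.

*The formula.* Let $K=2^h$ be the least power of two with $K\ge2n+3$, and put
$$r=3K,\qquad s=r+1,\qquad T=(h+1)r.$$
Take new propositions $\pi_1,\dots,\pi_K$, and let $P_t=\Diamond^T\pi_t$.

Let $\beta$ be the formula given by the complete binary tree of height $h$ whose $t$-th leaf is $\Diamond^{3(t-1)}\pi_t$ and whose inner nodes apply $I_{\Diamond^r}$ to their children. Its size is $O(4^hr)=O(K^3)$. Since $I_{\Diamond^r}(x,y)\subseteq\Diamond^rx\cap\Diamond^ry$, we have $\beta\subseteq P_t$ for all $t$.

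Number the propositions of Lemma 6 by $2,\dots,2n+3$. For a sum $u$ of these propositions, obtain $\hat u$ by replacing proposition number $t$ with $P_t\oplus P_1$. Every $\hat u$ is disjoint from $\beta$.

Put $B_t=\Diamond^t\beta$. The *layer* $L_t=B_t\setminus B_{t-1}$ consists of the worlds at distance exactly $t$ to $\beta$. Define
$$g=J_\Diamond(\beta;\hat e,\hat e'),\qquad g_j=J_\Diamond(\beta;\hat u_j,\hat v_j).$$
By disjointness, $\beta$ lies in the span of $\hat u,\hat v$ on $R(w)$ iff it vanishes there. Thus
$$g=I_\Diamond(\hat e,\hat e')\setminus B_1,\qquad g_j=I_\Diamond(\hat u_j,\hat v_j)\setminus B_1.\tag{1}$$
For $x$ disjoint from $B_1$, Lemma 5 gives
$$\lambda_t(x):=\Delta_{\Diamond^t}(x,B_0)\oplus\Delta_{\Diamond^t}(x,B_1)=\Diamond^tx\cap L_{t+1}.$$
Finally, define
$$V=\bigoplus_{j=1}^m\lambda_{s+j}(g_j),\qquad G=\Delta_{\Diamond^{m+1}}(\lambda_s(g),B_s),\qquad\varphi_f=\Delta_{\Diamond^m}(G,\Diamond^{2m}V).$$
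The formula $\varphi_f$ is constant-free and computable in polynomial time.

The summands of $V$ lie in the distinct layers $L_{s+2},\dots,L_{s+m+1}$, so $V$ is their union. Since $\lambda_s(g)\subseteq L_{s+1}$ is disjoint from $B_s$, we also have
$$G=\Diamond^{m+1}\lambda_s(g)\cap L_{s+m+2}.\tag{2}$$
In particular, $G\cap V=\emptyset$.

*If $f$ has no solution, then $\varphi_f$ is unsatisfiable.* Consider any reflexive structure. By (1) and Lemma 6, $g\subseteq\bigcup_jg_j$.

We claim that $G\subseteq\Diamond^mV$. Let $w\in G$. By (2), there is a path $w=w_{m+1},w_m,\dots,w_0$ with $w_0\in\lambda_s(g)$. The distance to $\beta$ falls from $s+m+2$ to $s+1$ along this path, and by at most one per step. Hence $w_j\in L_{s+j+1}$ for every $j$. Choose $j\ge1$ with $w_0\in\Diamond^sg_j$. Then $w_j\in\lambda_{s+j}(g_j)\subseteq V$ and $w_j\in R^m(w)$, as claimed.

Suppose $\varphi_f$ is true at $w$. By Lemma 5, $G$ meets $R^m(w)$, so the claim gives $w\in\Diamond^{2m}V$. Lemma 5 then forces $\Diamond^{2m}V=G$ on $R^m(w)$. In particular, $w\in G$. By the claim, some $w'\in R^m(w)$ lies in $V$. Then $w'\in\Diamond^{2m}V$, and so $w'\in G$. This contradicts $G\cap V=\emptyset$.

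*If $\alpha$ solves $f$, then $\varphi_f$ is satisfiable over $\mathbf F$.* For a world $c$, let $S_t$ and $S_{\le t}$ be the sets of worlds at distance exactly $t$ and at most $t$ to $c$. As $\mathbf F$ is not bounded, we can choose a frame in $\mathbf F$ and a world $c$ with $S_{T+m+3}\ne\emptyset$.

Label $\pi_t$ by $S_{\le\tau_t}$. Here $\tau_t$ is $1$, $2$, $\alpha_l$, or $2\alpha_l$ if proposition number $t$ is $e$, $e'$, $p_l$, or $p_l'$, respectively. All other $\tau_t$, including $\tau_1$, are $0$. Then $P_t=S_{\le T+\tau_t}$, so
$$\hat e=S_{T+1},\qquad\hat e'=S_{T+1}\cup S_{T+2},\qquad\hat p_l=\alpha_l\hat e,\qquad\hat p_l'=\alpha_l\hat e'.$$
By Lemma 6, all $g_j$ are empty. Hence $V=\emptyset$ and $\varphi_f=\Diamond^mG$. It remains to show that $G\ne\emptyset$.

Say that $x$ has *front* $t$ if $S_t\subseteq x\subseteq S_{\le t}$. We use two rules.

- If $x$ has front $t$, then $\Diamond^jx$ has front $t+j$.
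- If $x$ and $y$ have fronts $t$ and $t'$ with $t<t'\le t+r$, then $I_{\Diamond^r}(x,y)$ has front $t+r$.

The first rule is immediate. For the second, note that $I_{\Diamond^r}(x,y)\subseteq\Diamond^rx\subseteq S_{\le t+r}$. If $w\in S_{t+r}$, then $R^r(w)$ meets $S_t$, where $x=1$. It also meets $S_{t'}$, where $x=0$ and $y=1$. So $x,y$ are independent on $R^r(w)$.

The leaves of $\beta$ have the strictly increasing fronts $3(t-1)+\tau_t<r$. By induction, the front of a node of height $\ell$ exceeds that of its leftmost leaf by $\ell r$. Thus $\beta$ has front $hr$, and $S_{hr+t}\subseteq L_t$ for all $t\ge1$.

In particular, $S_{T+2}\subseteq L_{s+1}$. For $w\in S_{T+2}$, the set $R(w)$ contains $w$ and meets $S_{T+1}$, so $\hat e,\hat e'$ are independent on it. By (1), $S_{T+2}\subseteq g$, and hence $S_{T+2}\subseteq\lambda_s(g)$. Now (2) gives $\emptyset\ne S_{T+m+3}\subseteq G$. ∎ (Prop. 7)

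**Proposition 8.** *Theorem 4 holds if $\mathbf F$ is bounded.*

*Proof of Proposition 8.* Let $\blacklozenge=\Diamond^d$, whose relation is $R^*$. A formula $x$ *rises at* $a$ if there are worlds $w,w'$ with $aR^*wR^*w'$, $x(w)=0$, and $x(w')=1$.

An *anchor* of a formula $\gamma$ is a world at which $\gamma$ is false and $\blacklozenge\gamma$ is true. An anchor is a non-sink, and $\gamma$ rises at it.

**Lemma 9.** *From $\gamma,q_1,\dots,q_l$ one can compute in polynomial time, without introducing constants, a formula $\Phi$ with the following properties in every structure with $R^d=R^*$.*

1. *If $a$ is an anchor of $\gamma$ and all $q_j$ vanish on $R^*(a)$, then $\Phi$ is true at $a$.*
2. *If $\Phi$ is true somewhere, then $\gamma$ has an anchor at which no $q_j$ rises.*

*Proof.* Put
$$\Phi_0=\gamma\oplus\blacklozenge\gamma,\qquad\Phi_j=\Delta_\blacklozenge(\blacklozenge\Phi_{j-1},q_j),\qquad\Phi=\Phi_l.$$
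The size is linear because $\Phi_{j-1}$ occurs only once in $\Phi_j$. The formula $\Phi_0$ defines the anchors, and (1) follows inductively from Lemma 5.

For (2), let $\Phi_j$ be true at $w$. By Lemma 5, $\Phi_{j-1}$ is true somewhere in $R^*(w)$. Moreover, $q_j$ agrees on $R^*(w)$ with $0$ or with $\blacklozenge\Phi_{j-1}$. Neither of these rises, so $q_j$ rises at no world of $R^*(w)$. Descending from $j=l$ to $j=1$ yields the required anchor. ∎ (Lem. 9)

It now suffices to choose $\gamma$ and the $q_j$ so that two conditions hold:

- For a yes-instance, the hypothesis of Lemma 9(1) holds in some structure over $\mathbf F$.
- For a no-instance, in every structure over $\mathbf F$ and at every anchor, some $q_j$ rises.

We distinguish three cases, depending on $\mathbf F$. Throughout, $\mu$ is a new proposition and $\Delta_i$ abbreviates $\Delta_{\Diamond_i}$.

**Case 1:** *Some frame in $\mathbf F$ has a world $a$ and a non-sink $b\in R^*(a)$ with $a\notin R^*(b)$.*

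We reduce from 1-in-3-SAT. Let $\gamma=J_\blacklozenge(\mu;e,e')$. As the formulas $q$, take all
$$J_\blacklozenge(\nu;u_j,v_j)\quad\text{with }1\le j\le m\text{ and }\nu\in\{\mu,\ \mu\oplus e,\ \mu\oplus e',\ \mu\oplus e\oplus e'\}.$$

For a yes-instance, use the given frame and pick $c\in R^*(b)\setminus\{b\}$. Put $\mu=\{a\}$, $e=\{b\}$, and $e'=\{c\}$, and label the other propositions as in Lemma 6(1). Then $\gamma(a)=0$, $\gamma(b)=1$, and all $q$ vanish.

For a no-instance, let $a$ be an anchor in any structure over $\mathbf F$, and let $b\in R^*(a)$ satisfy $\gamma$. On $R^*(b)$, the vectors $e,e'$ are independent and one of the four formulas $\nu$ vanishes. The vectors $e,e'$ stay independent on $R^*(a)$. Since $\gamma(a)=0$, this $\nu$ does not vanish on $R^*(a)$.

By Lemma 6, some pair $u_j,v_j$ is independent on $R^*(b)$. So $q=J_\blacklozenge(\nu;u_j,v_j)$ is true at $b$. If it were true at $a$, then $\nu=c_1u_j+c_2v_j$ on $R^*(a)$. Restricting to $R^*(b)$ would give $c_1=c_2=0$, a contradiction. Hence $q$ rises at $a$.

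For the remaining cases, assume that Case 1 fails. Given a non-sink $a$ of a frame in $\mathbf F$, let $C=C(a)$ be the set of non-sinks in $R^*(a)$. Then $R^*(w)=R^*(a)$ for all $w\in C$. Hence, on $R^*(a)$,
$$I_\blacklozenge(x,y)=\begin{cases}C&\text{if $x,y$ are independent on $R^*(a)$,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{3}$$

**Case 2:** *Some frame in $\mathbf F$ has a non-sink $a$, a world $z$, and an index $i$ such that $\Delta_i(C,\{z\})$ is not constant on $C$.*

We again reduce from 1-in-3-SAT, now with
$$\gamma=\Delta_i(I_\blacklozenge(e,e'),\mu),\qquad q_j=\Delta_i(I_\blacklozenge(u_j,v_j),\mu).$$

For a yes-instance, use the given frame and pick $c\in R^*(a)\setminus\{a\}$. Put $\mu=\{z\}$, $e=\{a\}$, and $e'=\{c\}$, and label the rest as in Lemma 6(1). All $q_j$ vanish. By (3), $\gamma$ is not constant on $C$, so it has an anchor.

For a no-instance, let $a$ be any anchor. Since $\gamma$ does not vanish on $R^*(a)$, (3) shows that $e,e'$ are independent there. By Lemma 6, so is some pair $u_j,v_j$. By (3), $q_j=\gamma$ on $R^*(a)$, and hence $q_j$ rises at $a$.

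**Case 3:** *Neither of the previous cases applies.*

Fix a frame in $\mathbf F$, a non-sink $a$, and an index $i$. We claim that there is a set $X$ of sinks such that
$$R_i(w)=C\cup X\ \text{ for all }w\in C,\qquad\text{or}\qquad R_i(w)=\{w\}\cup X\ \text{ for all }w\in C.\tag{4}$$

By Lemma 5, $\Delta_i(C,\{z\})$ is false at $w\in C$ iff $z\in R_i(w)$ and $R_i(w)\cap C\ne\{z\}$. Since Case 2 fails, this condition does not depend on $w$. Letting $z$ range over the sinks shows that all $R_i(w)$ with $w\in C$ contain the same sinks.

Call $w\in C$ *wide* if $|R_i(w)\cap C|\ge2$. If no world is wide, the second alternative of (4) holds. If $w$ is wide, then every $z\in R_i(w)\cap C$ lies in $R_i(w')$ for all $w'\in C$. Thus all worlds of $C$ are wide. Applying this observation to each $w\in C$ with $z=w$ gives the first alternative. This proves (4).

Now take a non-flat frame in $\mathbf F$, with $a_0,b_0,i$ violating Definition 2, and fix this $i$. At $a_0$, the second alternative must hold, with $|C|\ge2$ and $X\ne\emptyset$.

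We reduce from 3SAT. For literals $p$ and $\neg p$, define
$$F_p(x)=\Delta_i(x,p),\qquad F_{\neg p}(x)=x\oplus\Delta_i(x,p).$$
Put $\gamma=\Diamond_i(\mu\oplus\blacklozenge\mu)$, which vanishes at all sinks. For the $j$-th clause $\ell_1\lor\ell_2\lor\ell_3$, put $q_j=F_{\ell_1}(F_{\ell_2}(F_{\ell_3}(\gamma)))$.

Suppose the second alternative of (4) holds at $a$. Define an assignment by $\alpha(p)=1$ iff $p$ meets $X$. If $x$ vanishes at the sinks, Lemma 5 gives $F_p(x)=(1+\alpha(p))\,x$ on $R^*(a)$. Therefore, on $R^*(a)$,
$$q_j=\begin{cases}0&\text{if $\alpha$ satisfies the $j$-th clause,}\\ \gamma&\text{otherwise.}\end{cases}\tag{5}$$

For a yes-instance, work at $a_0$. Label the true variables of a satisfying assignment by $X$ and the others by $\emptyset$, and put $\mu=\{a_0\}$. On $R^*(a_0)$, all $q_j$ vanish and $\gamma=C\setminus\{a_0\}\ne\emptyset$. So $a_0$ is an anchor as required.

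For a no-instance, let $a$ be any anchor. Since $\gamma$ vanishes at sinks, it is not constant on $C(a)$. As $\gamma$ begins with $\Diamond_i$, the first alternative of (4) is excluded. Some clause is false under $\alpha$, and by (5) its formula $q_j$ rises at $a$. ∎ (Prop. 8)

Propositions 7 and 8 together cover all classes. ∎ (Thm. 4)

## 4 Affine ML-SAT on Flat Frames Is in RP

We now turn to the classes that Theorem 4 leaves out.

**Theorem 10.** *If $\mathbf F$ is a class of flat reflexive frames, then $\mathbf F\text{-}{\oplus}\mathrm{MSAT}^k$ is in RP.*

*Proof of Theorem 10.* We reduce to polynomially many small frames and then test each of them by counting modulo $2$.

Let $A\subseteq\{1,\dots,k\}$, and let $\mathbf n=(n_U)_{U\subseteq A}$ be a vector of cardinals with $n_\emptyset\ge1$. The frame $\mathcal G(A,\mathbf n)$ consists of disjoint blocks $W_U$ of size $n_U$. With $C=W_\emptyset$, its relations are
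$$R_i(w)=\begin{cases}C\cup\bigcup_{U\ni i}W_U&\text{if $w\in C$ and $i\in A$,}\\ \{w\}&\text{otherwise.}\end{cases}$$

In a flat frame, each $R^*(a)$ induces a frame of this form with $a\in C$. This is clear if $a$ is a sink. Otherwise, let $C$ be the set of non-sinks in $R^*(a)$, and let $A=\{i\mid R_i(a)\ne\{a\}\}$. For $w\in C$, flatness gives $R_i(w)=\{w\}$ if $i\notin A$, and $R_i(w)=R_i(a)$ if $i\in A$. In the latter case, reflexivity gives $C\subseteq R_i(a)$. It remains to sort the sinks by the sets $R_i(a)$ that contain them.

We say that the pairs $(A,\mathbf n)$ obtained in this way from frames of $\mathbf F$ *occur* in $\mathbf F$.

**Lemma 11.** *From $\varphi$ one can compute in polynomial time a list of finite frames $\mathcal G(A,\mathbf n)$ such that $\varphi$ is satisfiable over $\mathbf F$ iff it is satisfiable at a world of $C$ in one of them.*

*Proof.* Write $\mathbf n'\sqsubseteq\mathbf n$ if $\mathbf n'\le\mathbf n$ coordinatewise and both vectors have the same support. Call $(A,\mathbf n')$ *admissible* if $\mathbf n'$ is finite and $\mathbf n'\sqsubseteq\mathbf n$ for some occurring $(A,\mathbf n)$. We list the admissible pairs with all entries at most $|\varphi|+2$.

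If $\mathbf n'\sqsubseteq\mathbf n$, a blockwise surjection $\mathcal G(A,\mathbf n)\to\mathcal G(A,\mathbf n')$ maps each $R_i(w)$ onto the $R_i$-successors of the image of $w$. Pulling back a labeling therefore preserves truth. So satisfiability in a listed frame implies satisfiability over $\mathbf F$.

Conversely, let $\varphi$ be true at $a\in C$ in an occurring $\mathcal G(A,\mathbf n)$. Keep $a$ and one world of each nonempty block. For each subformula $\Diamond_i\psi$ with $i\in A$ that is true on $C$, also keep one witness in $R_i(a)$. By induction, all subformulas retain their values at the kept worlds. The resulting frame is listed.

There are polynomially many candidates for the list, as $k$ is fixed. For fixed $A$ and support, the admissible vectors are downward closed among the vectors of positive integers. By Dickson's lemma [4], every subset of $\mathbb N^t$ has finitely many minimal elements. The algorithm for $\mathbf F$ stores the finitely many minimal inadmissible vectors and tests admissibility by comparison. ∎ (Lem. 11)

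Fix a listed frame and $a\in C$. The labelings of the propositions of $\varphi$ form a space $\mathbb F_2^N$ with $N$ polynomial in $|\varphi|$. Let $\psi_w\colon\mathbb F_2^N\to\mathbb F_2$ give the value of $\psi$ at $w$.

**Lemma 12.** *One can compute in polynomial time at most $2|\varphi|$ systems of affine equations whose solution sets $H_j$ satisfy $\varphi_a=\sum_j1_{H_j}$ over $\mathbb F_2$.*

*Proof.* For every subformula $\psi$, we compute inductively:

- an affine expression for $\psi_w$, for each $w\notin C$;
- an affine expression for $\psi_w+\psi_a$, for each $w\in C$;
- a representation of $\psi_a$ by at most $2|\psi|$ systems.

Atoms and $\oplus$ are immediate, and $\Diamond_i$ is the identity for $i\notin A$.

Let $\psi=\Diamond_i\chi$ with $i\in A$. Then $\psi_w=\chi_w$ outside $C$, and $\psi_w+\psi_a=0$ on $C$. Let $H$ be defined by the affine equations $\chi_w+\chi_a=0$ for $w\in C$ and $\chi_w=0$ for $w\in R_i(a)\setminus C$. Then
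$$\psi_a=1+1_H+1_H\cdot\chi_a.$$
Multiplication by $1_H$ appends the equations of $H$ to each system. So the number of systems grows by two, and their size stays polynomial. ∎ (Lem. 12)

Let $S=\varphi_a^{-1}(1)$. For every affine subspace $H$,
$$|S\cap H|\equiv\sum_j|H_j\cap H|\pmod2,$$
and Gaussian elimination computes the right-hand side.

Following [13], choose for each $t=1,\dots,N+1$ a uniformly random affine map $\mathbb F_2^N\to\mathbb F_2^t$, and let $H$ be its zero set. Accept if $|S\cap H|$ is odd for some $t$. If $S=\emptyset$, we never accept.

If $S\neq\emptyset$, some $t$ satisfies $\rho:=|S|2^{-t}\in[1/4,1/2]$. The values of the map are uniform and pairwise independent. Hence $|S\cap H|=1$ with probability at least $\rho(1-\rho)\ge3/16$. Four repetitions for each listed frame raise the acceptance probability above $1/2$. ∎ (Thm. 10)

For symmetric frames, and so for all subclasses of **S5**, the criterion is particularly simple.

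**Corollary 13.** *Let $\mathbf F$ be a class of reflexive symmetric frames. If, on every connected component of every frame, each $R_i$ is the identity or the universal relation, then $\mathbf F\text{-}{\oplus}\mathrm{MSAT}^k$ is in RP. Otherwise it is NP-hard.*

*Proof.* By symmetry, a component with at least two worlds has no sinks. The stated condition is therefore equivalent to flatness. ∎ (Cor. 13)

Hemaspaandra et al. also consider *modal circuits*, in which subformulas may be shared. They show that circuits and formulas have the same complexity over **K** and **KD** [7]. On nontrivial flat classes this fails unless $\mathrm{NP}=\mathrm{RP}$.

**Corollary 14.** *Over a class $\mathbf F$ of reflexive frames, satisfiability of affine modal circuits is NP-hard if some frame has a non-sink, and is in P otherwise.*

*Proof.* If all worlds are sinks, the diamonds can be deleted, and the circuit computes an affine function.

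For hardness, Theorem 4 lets us assume that all frames are flat. Then $R=R^*$, and (3) holds with $\blacklozenge=\Diamond$. Define $F_\ell$ as in Case 3, but with $\Delta_\Diamond$ in place of $\Delta_i$. Given a 3CNF formula whose $j$-th clause is $\ell_1\lor\ell_2\lor\ell_3$, put
$$x_0=I_\Diamond(e,e'),\qquad x_j=x_{j-1}\oplus F_{\ell_1}(F_{\ell_2}(F_{\ell_3}(x_{j-1}))).$$
This circuit has linear size, and every $x_j$ vanishes at sinks.

At a non-sink $a$, let $\alpha(p)=0$ iff $p\cap R^*(a)\in\{\emptyset,C\}$. On $R^*(a)$, the operator $F_p$ multiplies $\emptyset$ and $C$ by $1+\alpha(p)$. So the last $x_j$ is true at $a$ iff $e,e'$ are independent on $R^*(a)$ and $\alpha$ satisfies all clauses. As $|R^*(a)|\ge2$, independent $e,e'$ exist and every $\alpha$ can be realized. ∎ (Cor. 14)

## 5 Affine ML-SAT on Products of S5 Frames Is NEXPTIME-Complete or Undecidable

Let $\mathbf{S5}^k$ be the class of frames on sets $X_1\times\dots\times X_k$ in which $R_i$ relates the tuples that agree outside coordinate $i$. These are **S5** frames. In this section we use the constant $\top$.

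**Theorem 15.** *$\mathbf{S5}^k\text{-}{\oplus}\mathrm{MSAT}^k$ is NEXPTIME-complete for $k=2$ and undecidable for $k\ge3$.*

*Proof of Theorem 15.* Call a formula over $\land,\neg,\Diamond_i$ *shielded* if every occurrence of a proposition is the immediate argument of a diamond.

**Lemma 16.** *For $k\ge2$, satisfiability of shielded formulas over $\mathbf{S5}^k$ reduces to $\mathbf{S5}^k\text{-}{\oplus}\mathrm{MSAT}^k$.*

*Proof.* Let $\theta$ be shielded. If it has a model, then it has one with all $|X_i|\ge2$: replace $X_i$ by $X_i\times\{0,1\}$ and pull back the labeling. We first translate $\theta$ into equations between affine formulas that must hold at all worlds.

Suppose $c$ is constant on each $R_i$-class. We express $x\cap c=\emptyset$ by the following equations with a fresh proposition $y$:
$$\Diamond_iy=c,\qquad\Diamond_i(y\oplus c)=c,\qquad\Diamond_i(y\oplus\Diamond_ix)=c\oplus\Diamond_ix.$$
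On a class inside $c$, the first two make $y$ nonconstant, and the third then gives $\Diamond_ix=0$. Conversely, if $x\cap c=\emptyset$ and $|X_i|\ge2$, let $y$ consist of one world from each class inside $c$. This satisfies all three equations.

For $x$ a proposition or $\top$, we recursively introduce a proposition $[x,\psi]$ and equations that force it to denote $x\cap\psi$.

- For $\psi=\neg\chi$, require $[x,\psi]=x\oplus[x,\chi]$.
- For $\psi=\chi\land\chi'$, let $[x,\psi]$ be $[[x,\chi],\chi']$.
- For $\psi=\Diamond_i\chi$, put $c=\psi$ if $\chi$ is a proposition, and $c=\Diamond_i[\top,\chi]$ otherwise. Require $[x,\psi]\cap(c\oplus\top)=\emptyset$ and $([x,\psi]\oplus x)\cap c=\emptyset$.

Start from $[\top,\theta]$ and add the equation $\Diamond[\top,\theta]=\top$. Each subformula occurrence is visited once, so there are linearly many equations. The relation $R$ is universal. Thus every solution makes $\theta$ true somewhere, and every model of $\theta$ with all $|X_i|\ge2$ extends to a solution.

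Write the equations as $z_j=0$. With a new proposition $\mu$, apply Lemma 9 for $d=1$ to
$$\gamma=\Delta_1(\top,\mu),\qquad q_j=\Delta_1(\Diamond z_j,\mu).$$
If $z_j\ne\emptyset$, then $q_j=\gamma$ rises at every anchor. So every model of $\Phi$ solves the equations.

Conversely, take a solution with all $|X_i|\ge2$, and let $\mu$ be a single world. All $q_j$ vanish. The formula $\gamma$ is false on the $R_1$-class of that world and true on the other classes. Hence $\gamma$ has an anchor, and $\Phi$ is true there. ∎ (Lem. 16)

*Two dimensions.* Satisfiability of the full language over $\mathbf{S5}^2$ is in NEXPTIME [11]. This gives the upper bound, since naming subformulas under $\Box_1\Box_2$ removes $\oplus$ at polynomial cost.

For the lower bound, we use that satisfiability of equality-free first-order sentences with two variables $x_1,x_2$ and only unary predicates is NEXPTIME-hard [5; 3, Sect. 6.2]. In such a sentence, replace $P(x_1)$ by $\Diamond_2p$, replace $P(x_2)$ by $\Diamond_1p'$, and replace $\exists x_i$ by $\Diamond_i$. Then conjoin
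$$\Box_1\Box_2(\Diamond_1\eta\land\Diamond_2\eta),\qquad\text{where }\eta=\bigwedge_P(\Diamond_2p\leftrightarrow\Diamond_1p').$$
The result is shielded.

A model of the sentence with domain $X$ yields a model of this formula on $X\times X$. Conversely, the added conjunct makes $X_1$ and $X_2$ realize the same combinations of predicates. Without equality, $x_2$ may then range over $X_1$ instead of $X_2$, so $X_1$ carries a model of the sentence.

*Three or more dimensions.* It is undecidable whether a finite set of tiles, with horizontal and vertical matching rules, tiles $\mathbb N\times\mathbb N$ [1, 3]. We follow the standard idea of using a third coordinate to compare neighboring positions. Any further coordinates are ignored.

For tiles $\tau$ and $(i,j)\in\{(1,2),(2,1)\}$, use distinct propositions to form
$$A_\tau=\Diamond_3a_\tau,\qquad S_i=\Diamond_js_i,\qquad E_i=\Diamond_je_i,\qquad H_{i,\tau}=\Diamond_ih_{i,\tau}.$$
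Here $A_\tau$ is a predicate of $(x_1,x_2)$, both $S_i$ and $E_i$ are predicates of $(x_i,x_3)$, and $H_{i,\tau}$ is a predicate of $(x_j,x_3)$. Let the shielded formula $\theta$ state, under $\Box_1\Box_2\Box_3$, that:

- exactly one $A_\tau$ holds;
- $\Diamond_3S_i$ and $\Diamond_iE_i$ hold;
- $S_i\land A_\tau\to H_{i,\tau}$ holds;
- $E_i\land H_{i,\tau}\to\neg A_\sigma$ holds whenever $\sigma$ may not follow $\tau$ in direction $i$.

In a model of $\theta$, choose for each $x_i\in X_i$ an $x_3$ with $S_i(x_i,x_3)$, and then an $x_i^+$ with $E_i(x_i^+,x_3)$. For every $x_j$, the tile at $x_i^+$ may follow the tile at $x_i$. Iterating the two maps $x_i\mapsto x_i^+$ gives a tiling.

Conversely, a tiling gives a model on $\mathbb N^3$. Let $A_\tau$ describe the tiling, let $S_i$ mean $x_3=x_i$, and let $E_i$ mean $x_i=x_3+1$. Let $H_{i,\tau}$ mean that $\tau$ lies at the position with $i$-th coordinate $x_3$ and $j$-th coordinate $x_j$.

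In both cases, Lemma 16 transfers the lower bound to affine formulas. ∎ (Thm. 15)

### What a deterministic dichotomy would require

We do not know whether RP can be replaced by P in Theorem 10. By Lemmas 11 and 12, it would suffice to decide in deterministic polynomial time whether a sum modulo $2$ of indicator functions of affine subspaces of $\mathbb F_2^N$ is zero.

Such a test is also necessary, already for the two-element chain $aRc$. The formula $\mu\oplus\Diamond\mu$ vanishes at $c$ and can be made true at $a$. If $x$ vanishes at $c$ and $y$ is a propositional affine formula, then $\Delta_\Diamond(x,y)$ equals $x$ when $y(c)=0$ and equals $0$ otherwise. Since $x$ occurs only once, nesting this operation and taking sums encodes any sum of such indicators in polynomial size.

## 6 Conclusion

For every class of reflexive frames, affine modal satisfiability is in RP if all frames are flat and NP-hard otherwise. The theorem of Krebs and Meier is thus one instance of a criterion that needs neither symmetry, nor a second modality, nor constants. On products of **S5** frames, the affine fragment with constants is NEXPTIME-complete in dimension two and undecidable in higher dimensions.

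Besides derandomizing the flat case, it remains open to extend the classification to classes that contain non-reflexive frames. Any such criterion must account for the tractability of **K** and **KD**.

## References

1. R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.
2. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
3. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.
4. L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.* 35, 1913.
5. M. Fürer. The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In *Logic and Machines*, LNCS 171, 1984.
6. J. Y. Halpern, Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artif. Intell.* 54, 1992.
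7. E. Hemaspaandra, H. Schnoor, I. Schnoor. Generalized modal satisfiability. *J. Comput. Syst. Sci.* 76, 2010.
8. A. Krebs, A. Meier. When symmetry yields NP-hardness: Affine ML-SAT on S5 frames. arXiv:2512.17378, 2025.
9. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6, 1977.
10. R. Maddux. The equational theory of $CA_3$ is undecidable. *J. Symb. Log.* 45, 1980.
11. M. Marx. Complexity of products of modal logics. *J. Log. Comput.* 9, 1999.
12. T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.
13. L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 1986.
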